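\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\bm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{On clustering under Gaussian mixture models\\ with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the labels of $m$ observations from a balanced $n$-dimensional Gaussian mixture with means $\pm\bm\mu$ and arbitrary covariance matrices, when the labelled observations are only $k$-wise independent.
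We find the minimax signal-to-noise threshold up to constants for $k=2,3,4$ in every dimension, and for each fixed $k\ge5$ when $m=O(n)$.
For $k\le4$ and $\sqrt m\log m\le n\le m$ it is $n/\sqrt m$, a term in the sufficient condition of Kawamoto, Goto and Tsukuda for spectral clustering.
In this range, spectral clustering attains the threshold, and below it pairwise independent data can reduce every procedure to guessing.
For $m\asymp n$ and fixed $k\ge3$ the threshold is $n^{1/(2\lfloor(k-1)/2\rfloor)}$, compared with $\log n$ for independent data.
\end{abstract}

\noindent\textbf{MSC2020:} 62H30, 62C20, 60B20.\\
\textbf{Keywords:} clustering, high-dimensional regime, $k$-wise independence, minimax lower bound.

\section{Introduction}

A simple way to split a sample into two groups is to use the sign of the first principal component score.
For $m$ observations from an $n$-dimensional Gaussian mixture, a basic question is how large the signal-to-noise ratio $\eta$ must be for this rule, or any other, to label every observation correctly.

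For independent observations much is known.
\citet{n22} showed that the threshold in the isotropic model is $(1+\sqrt{1+2n/(m\log m)})\log m$.
Optimality results for spectral methods were obtained by \citet{lzz21} and \citet{afw22}, and non-isotropic mixtures were treated by \citet{gv18} and \citet{hg25}, among others.
For two components with arbitrary covariance matrices, \citet[Corollary~3.2]{kgt26} state that the sign rule recovers all labels with probability tending to one if $n\to\infty$, $\log m=o(n)$ and
\begin{equation}\label{eq:kgt}
\eta\gg\max\{n/\sqrt m,\ n^{1/3},\ \log m\}.
\end{equation}
When $m\asymp n$, this asks for $\eta\gg\sqrt n$, far above the threshold for independent data.
Their argument, however, makes little use of independence.
It needs only a Euclidean bound on the error of the sample eigenvector, and it handles the dependence between that eigenvector and an individual observation by the Cauchy--Schwarz inequality.

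This raises the question of how much independence is needed to improve \eqref{eq:kgt}.
We show that pairwise independence suffices for the conclusion, even without the term $n^{1/3}$.
Our main contribution is the converse.
For $\sqrt m\log m\le n\le m$, no procedure can improve the order $n/\sqrt m$, even if every four observations are exactly independent and have exactly the mixture distribution.
For $m\asymp n$, improvement first becomes possible under $5$-wise independence, and we find the optimal order under $k$-wise independence for every fixed $k$.
To our knowledge, minimax thresholds for clustering under limited independence have not been obtained before.
Our lower bounds exceed that of \citet{n22} by a power of $n$ when $m\asymp n$; they concern the larger class of $k$-wise independent samples.

\section{Model and clustering algorithms}

Let $\theta$ be uniform on $\{-1,1\}$ and, given $\theta$, let $\bm X\sim\mathcal N_n(\theta\bm\mu,\bm\Sigma_\theta)$, where $\bm\Sigma_1$ and $\bm\Sigma_{-1}$ are positive definite.
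Following \citet{kgt26}, put
\[
\eta=\frac{\|\bm\mu\|_2^2}{\max_{j=\pm1}\lambda_1(\bm\Sigma_j)},
\]
where $\lambda_1$ is the largest eigenvalue.
For $k\ge2$ and $s>0$, let $\mathcal P_k(s)$ be the set of laws of $(\theta_i,\bm X_i)_{i=1}^m$ with the following property: for some $(\bm\mu,\bm\Sigma_1,\bm\Sigma_{-1})$ with $\eta\ge s$, any $k$ of the pairs are independent copies of $(\theta,\bm X)$.
This set shrinks as $k$ or $s$ grows.

An estimator $\hat{\bm\theta}\in\{-1,1\}^m$ of $\bm\theta=(\theta_i)_{i=1}^m$ is a possibly randomized function of $\bm X_1,\dots,\bm X_m$.
Its misclustering proportion is
\[
\err(\hat{\bm\theta},\bm\theta)=\tfrac12\bigl(1-|\langle\hat{\bm\theta},\bm\theta\rangle|/m\bigr)\in[0,\tfrac12],
\]
and exact recovery means $\hat{\bm\theta}=\pm\bm\theta$.

We use two estimators, with ties broken arbitrarily.
The spectral estimator $\hat{\bm\theta}^{\rm sp}$ consists of the signs of $\langle\bm\gamma_1(\bm S_m),\bm X_i\rangle$, where $\bm S_m=m^{-1}\sum_i\bm X_i\bm X_i^\top$ and $\bm\gamma_1$ denotes a leading unit eigenvector.
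The semidefinite estimator $\hat{\bm\theta}^{\rm sdp}$ consists of the signs of the first row of a matrix $\bm V$ that maximizes $\sum_{i,j}V_{ij}\langle\bm X_i,\bm X_j\rangle$ among positive semidefinite matrices with unit diagonal.

\section{Main results}

Write $q=\lfloor(k-1)/2\rfloor$ and define
\[
\rho_2=\min\Bigl\{\frac n{\sqrt m},\sqrt{n\log m}\Bigr\},\qquad
\rho_3=\rho_4=\min\Bigl\{\frac n{\sqrt m},\sqrt n\Bigr\},\qquad
\rho_k=m^{1/(2q)}\sqrt{\frac nm}\quad(k\ge5).
\]
The first theorem gives the order of the exact recovery threshold.

\begin{thm}\label{thm:exact}
Fix $k\ge2$, $\varepsilon\in(0,1)$ and $\kappa\ge1$.
There are $c,C,m_0>0$, depending only on $k,\varepsilon,\kappa$, such that the following holds for all $m\ge m_0$ and $n\ge1$, provided that $m\le\kappa n$ if $k\ge5$.
\begin{enumerate}
\item[(i)] If $s\le c(\rho_k+\log m)$, then every estimator satisfies
\[
\inf_{\Pp\in\mathcal P_k(s)}\Pp(\hat{\bm\theta}=\pm\bm\theta)\le\varepsilon .
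\]
\item[(ii)] If $s\ge C(\rho_k+\log m)$, then
\[
\inf_{\Pp\in\mathcal P_k(s)}\Pp(\hat{\bm\theta}=\pm\bm\theta)\ge1-\varepsilon .
\]
Here $\hat{\bm\theta}=\hat{\bm\theta}^{\rm sp}$ if $k=2$, or if $k\le4$ and $n\le m$. Otherwise $\hat{\bm\theta}=\hat{\bm\theta}^{\rm sdp}$.
\end{enumerate}
\end{thm}

Under pairwise independence, even partial recovery can be impossible.

\begin{thm}\label{thm:guess}
For each $\varepsilon>0$ there are $c,m_0>0$ such that, if $m,n\ge m_0$ and $s\le c\min\{n/\sqrt m,\sqrt n\}$, then every estimator satisfies
\[
\sup_{\Pp\in\mathcal P_2(s)}\E\,\err(\hat{\bm\theta},\bm\theta)\ge\tfrac12-\varepsilon .
\]
\end{thm}

\begin{rem}
The lower bounds do not rely on ill-conditioned noise or on dependent labels.
The term $\log m$ comes from independent isotropic data.
In all other examples the labels are mutually independent, and $\bm\Sigma_1=\bm\Sigma_{-1}=\bm I_n-\bm v\bm v^\top$ with $\bm v$ parallel to $\bm\mu$ and $\|\bm v\|_2^2\le0.015$.
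\end{rem}

\begin{rem}
We first hide the labels in a symmetric matrix whose $k\times k$ principal submatrices look Gaussian, and then turn this matrix into part of a Gram matrix.
An $m\times m$ Wishart matrix is close to a Gaussian matrix in total variation only if its degrees of freedom are much larger than $m^3$ \citep{bder16}.
We show instead that, with $100m$ or more degrees of freedom, its principal submatrices of bounded size are reproduced to high accuracy by a matrix with an independent Gaussian component of constant relative size.
A final correction makes the observations exactly $k$-wise independent.
\end{rem}

The two theorems immediately give the following.

\begin{cor}\label{cor}
Let $m\to\infty$ with $\sqrt m\log m\le n\le m$.
If $s\sqrt m/n\to\infty$, then $\hat{\bm\theta}^{\rm sp}$ achieves exact recovery with probability tending to one, uniformly over $\mathcal P_2(s)$.
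If $s\sqrt m/n\to0$, then for every estimator the worst-case probability of exact recovery over $\mathcal P_4(s)$ tends to zero, and the worst-case expected misclustering proportion over $\mathcal P_2(s)$ tends to $1/2$.
\end{cor}

We close this section with a comparison to \eqref{eq:kgt}.
Theorem~\ref{thm:exact}(ii) removes the term $n^{1/3}$ and the assumption $\log m=o(n)$, and it needs only pairwise independence.
For $m^{3/4}\le n\le m\log m$, the right-hand side of \eqref{eq:kgt} has exactly the order of the minimax threshold under pairwise independence.
For $m\asymp n$, the orders of the thresholds are as follows.
\[
\begin{array}{c|ccccc}
k&2,3,4&5,6&7,8&2q+1,\ 2q+2&\text{independent, isotropic}\\\hline
\text{threshold}&n^{1/2}&n^{1/4}&n^{1/6}&n^{1/(2q)}&\log n
\end{array}
\]
The last column is due to \citet{n22}.
We do not determine the threshold for $k\ge5$ when $m/n\to\infty$, or the threshold for partial recovery when $k\ge3$.

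\section{Proofs}

Throughout, $m$ is sufficiently large, and constants do not depend on $m$, $n$ or the auxiliary dimension $N$.
A quantity is \emph{negligible} if it is $O(m^{-r})$ for every fixed $r$, uniformly in $n$ and $N$.
We write $\law(\cdot)$ for a law and $\|\cdot\|_{\TV}$ for the total mass of the variation of a signed measure.
For $S\subseteq[m]=\{1,\dots,m\}$, a subscript $S$ denotes a principal submatrix, a subvector or a marginal.

Let $\bm\Gamma$ and $\bm Z$ be independent matrices of sizes $m\times m$ and $m\times N$ with independent standard normal entries, and put
\[
\bm H=\bm\Gamma+\bm\Gamma^\top,\qquad \bm A=\bm Z\bm Z^\top .
\]
By \citet[Theorem~4.6.1]{v18}, for all $m,N,r\ge1$,
\begin{equation}\label{eq:wishart}
\E\|\bm A-N\bm I\|_\op^r\le C_r(\sqrt{mN}+m)^r .
\end{equation}

Call a symmetric random $m\times m$ matrix $\bm B$ \emph{$(k,b,N)$-admissible} if $\bm M=\bm B-b\one\one^\top$ has the following properties.
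\begin{enumerate}
\item[(A1)] $\max_{|S|\le k}\|\law(\bm M_S)-\law(\bm H_S)\|_\TV$ is negligible.
\item[(A2)] $\law(\bm M_S)\le m^3\law(\bm H_S)$ whenever $|S|\le2k$.
\item[(A3)] $\bm M\succeq-\sqrt N\bm I$ outside an event of negligible probability.
\end{enumerate}
In the \emph{matrix problem} for $\bm B$, the vector $\bm\theta$ is uniform on $\{-1,1\}^m$ and independent of $\bm B$, and it is to be estimated from $\bm B^{\bm\theta}=(\theta_i\theta_jB_{ij})_{i,j}$.

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:guess}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (ii) follows from Lemma~\ref{lem:upper} below.
For $k=2$, use \eqref{eq:u1} or \eqref{eq:u2}, according to which term attains the minimum in $\rho_2$.
For $k=3,4$ and $n\le m$, use \eqref{eq:u1}.
In the other cases $m\le\kappa n$, and the last term of \eqref{eq:u3} is $O((\rho_k/\eta)^{2q})$.

For (i), take $c\le1/2$.
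If $\rho_k\le\log m$, then $s\le\log m$.
Consider independent isotropic observations with $\eta=\log m$.
Even when $\bm\mu$ is known, every estimator has
\[
\Pp(\hat{\bm\theta}=\pm\bm\theta)\le2\bigl(1-\Phi(-\sqrt{\log m})\bigr)^m\to0,
\]
where $\Phi$ is the standard normal distribution function.

Suppose now that $\rho_k>\log m$. Then $s\le2c\rho_k$ and $n\ge\sqrt m$.
Lemma~\ref{lem:pair}(b) for $k=2$, and Lemma~\ref{lem:kwise} for $k\ge3$, provide an admissible matrix with $N=K(m+n)$ for which exact recovery in the matrix problem has probability at most $\varepsilon/2$.
The respective values of $b$ are
\[
\min\{\sqrt{\log m},\sqrt{1+n/m}\}\qquad\text{and}\qquad\beta m^{1/(2q)-1/2},
\]
and $K,\beta$ depend only on $k,\varepsilon$.
In each case $bn/\sqrt N\ge c'\rho_k$ for a constant $c'>0$; for $k\ge5$ this uses $m\le\kappa n$.
Lemma~\ref{lem:reduction}, applied to the loss $1\{\hat{\bm\theta}\ne\pm\bm\theta\}$, proves (i) for small $c$.
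For odd $k$ we use $\mathcal P_{k+1}(s)\subseteq\mathcal P_k(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
Take $L$ large in Lemma~\ref{lem:pair}(a), and apply Lemma~\ref{lem:reduction} to the loss $\err$.
Here $bn/\sqrt N=n/(L\sqrt{K(m+n)})$, which has the order of $\min\{n/\sqrt m,\sqrt n\}$.
\end{proof}

\subsection{Upper bounds}

The certificate used for the semidefinite estimator in the next lemma is the standard one for synchronization over $\{-1,1\}$; see \citet{b18}.

\begin{lem}\label{lem:upper}
Let $\eta\ge16$. If the pairs $(\theta_i,\bm X_i)$ are pairwise independent copies of $(\theta,\bm X)$, then
\begin{align}
\Pp(\hat{\bm\theta}^{\rm sp}\ne\pm\bm\theta)&\le2me^{-\eta/32}+\frac{Cn(n+\eta)}{m\eta^2},\label{eq:u1}\\
\Pp(\hat{\bm\theta}^{\rm sp}\ne\pm\bm\theta)&\le2me^{-\eta/32}+m^2\exp\Bigl(-\frac{\eta^2}{16(n+\eta)}\Bigr).\label{eq:u2}
\end{align}
If they are $(2q+1)$-wise independent with $q\ge1$, then
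\begin{equation}\label{eq:u3}
\Pp(\hat{\bm\theta}^{\rm sdp}\ne\pm\bm\theta)\le2me^{-\eta/32}+C_q\,m\Bigl(\frac{m+n}{m\eta^2}\Bigr)^q .
\end{equation}
\end{lem}

\begin{proof}
Rescale so that $\max_j\lambda_1(\bm\Sigma_j)=1$ and $\|\bm\mu\|_2^2=\eta$.
Put $\bm Y_i=\theta_i\bm X_i=\bm\mu+\bm z_i$.
Given $\theta_i$, the vector $\bm z_i$ is centred Gaussian with covariance matrix at most $\bm I$.

Let $\bm\gamma$ be the leading unit eigenvector of $\E\bm S_m=\bm\mu\bm\mu^\top+(\bm\Sigma_1+\bm\Sigma_{-1})/2$, with eigenvalue $\lambda\ge\eta$.
The other eigenvalues are at most $1$, and we can choose the sign so that $\langle\bm\gamma,\bm\mu\rangle\ge\sqrt{\eta-1}$.
The matrix $\bm\Delta=\bm S_m-\E\bm S_m$ is the centred average of the pairwise independent matrices $\bm\mu\bm z_i^\top+\bm z_i\bm\mu^\top+\bm z_i\bm z_i^\top$. Hence
\begin{equation}\label{eq:second}
\E\|\bm\Delta\|_F^2\le Cn(n+\eta)/m,\qquad \E\|\bm\Delta\bm\gamma\|_2^2\le Cn\eta/m .
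\end{equation}
Suppose that $\|\bm\Delta\|_F\le\eta/4$.
Then all eigenvalues of $\bm S_m$ but the first are at most $\lambda-\eta/2$.
Since $(\bm S_m-\lambda\bm I)\bm\gamma=\bm\Delta\bm\gamma$, a suitable choice of sign gives $\|\bm\gamma_1(\bm S_m)-\bm\gamma\|_2\le3\|\bm\Delta\bm\gamma\|_2/\eta$.
Outside an event of probability $2me^{-\eta/8}$, we also have $\langle\bm\gamma,\bm z_i\rangle\ge-\sqrt\eta/2$ and $\|\bm z_i\|_2\le\sqrt n+\sqrt\eta$ for all $i$. In that case
\[
\min_i\langle\bm\gamma_1(\bm S_m),\bm Y_i\rangle\ge\frac{\sqrt\eta}3-\frac{3\|\bm\Delta\bm\gamma\|_2(\sqrt n+2\sqrt\eta)}{\eta}.
\]
Markov's inequality and \eqref{eq:second} give \eqref{eq:u1}.

Next put $a_i=\langle\bm\mu,\bm z_i\rangle$.
Outside an event of probability $2me^{-\eta/32}$, we have $a_i\ge-\eta/4$ and $\|\bm z_i\|_2^2\le2(n+\eta)$ for all $i$.
Given a vector $\bm z_i$ with this norm bound, the event $\langle\bm z_i,\bm z_j\rangle\le-\eta/2$ has probability at most $\exp(-\eta^2/(16(n+\eta)))$ for each $j\ne i$.
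If none of these exceptional events occurs, the Gram matrix of the $\bm Y_i$ has positive entries.
By the Perron--Frobenius theorem, its leading eigenvector $(\langle\bm\gamma_1(\bm S_m),\bm Y_i\rangle)_i$ has constant sign. This proves \eqref{eq:u2}.

Finally, let $\bm E$ be the Gram matrix of the $\bm z_i$ with its diagonal set to zero.
Off the diagonal, the Gram matrix of the $\bm Y_i$ equals $\bm W=\eta\one\one^\top+\bm a\one^\top+\one\bm a^\top+\bm E$.
Let $\bm L=\diag(\bm W\one)-\bm W$.
Then $\bm L\one=\bm0$, and $\tr\bm W(\one\one^\top-\bm V)=\tr\bm L\bm V$ for every $\bm V$ with unit diagonal.
So if $\bm L$ is positive definite on $\one^\perp$, the unique maximizer in the definition of $\hat{\bm\theta}^{\rm sdp}$ is $\bm\theta\bm\theta^\top$.
For a unit vector $\bm x\perp\one$,
\begin{equation}\label{eq:lap}
\bm x^\top\bm L\bm x\ge m\eta-2m\|\bm a\|_\infty-\|\bm E\one\|_\infty-\|\bm E\|_\op .
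\end{equation}
Each monomial in $(\bm E\one)_i^{2q}$ or $\tr\bm E^{2q}$ involves at most $2q+1$ observations.
We may therefore compute their expectations under mutual independence.
Conditioning on $\bm z_i$ and the labels gives $\E(\bm E\one)_i^{2q}\le C_q(mn)^q$.
Adding independent $\mathcal N_n(\bm0,\bm I-\bm\Sigma_{\theta_i})$ vectors to the $\bm z_i$ exhibits $\bm E$ as a conditional expectation of the off-diagonal part of $\bm A$, with $N=n$.
That part has norm at most $2\|\bm A-n\bm I\|_\op$.
Jensen's inequality and \eqref{eq:wishart} give $\E\tr\bm E^{2q}\le C_qm^{q+1}(m+n)^q$.
By Markov's inequality, the probability that one of the last two norms in \eqref{eq:lap} is at least $m\eta/4$ is bounded by the last term of \eqref{eq:u3}.
Since $\Pp(\|\bm a\|_\infty>\eta/4)\le2me^{-\eta/32}$, the proof is complete.
\end{proof}

\subsection{Lower bounds in the matrix problem}

For $k=2$, we split the indices into groups and remove all information about the relative signs of different groups.

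\begin{lem}\label{lem:pair}
For each integer $L\ge2$ there is an integer $K\ge100$ such that the following holds with $N=K(m+n)$.
\begin{enumerate}
\item[(a)] For $b=1/L$, there is a $(2,b,N)$-admissible matrix for which every estimator in the matrix problem has $\E\,\err\ge\frac12(1-\sqrt{1/L+1/m})$.
\item[(b)] For $b=\min\{\sqrt{\log m},\sqrt{1+n/m}\}$, there is a $(2,b,N)$-admissible matrix for which every estimator in the matrix problem achieves exact recovery with probability at most $2^{-L}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu_b=\mathcal N(b,2)$.
The measure $\min(\nu_b,\nu_{-b})$ has mass $\omega=2\Phi(-b/\sqrt2)$.
Let $\pi$ be its normalization, a symmetric law with density proportional to $e^{-x^2/4-b|x|/2}$.
Take a random partition of $[m]$ that separates each pair of indices with the same probability $u\le\omega$.
Given the partition, draw the entries $B_{ij}$, $i\le j$, independently, with $B_{ii}\sim\mathcal N(b,4)$ and, for $i<j$,
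\[
B_{ij}\sim\begin{cases}\pi&\text{if $i$ and $j$ are separated},\\(\nu_b-u\pi)/(1-u)&\text{otherwise}.\end{cases}
\]
Unconditionally $B_{ij}\sim\nu_b$, so (A1) holds with no error.
The two laws above have means $0$ and $b/(1-u)$.
Their densities relative to $\nu_b$ are at most $1/\omega$ and $1/(1-u)$.
In both cases below these bounds are at most $\sqrt m$.
This gives (A2), because four indices span six pairs.
Given the partition, the law of $\bm B^{\bm\theta}$ does not change when the labels of any one group are reversed.

(a) Assign the indices independently and uniformly to $L$ groups.
Then $u=1-1/L\le\omega$, because $1-\omega\le b$.
Let $\one_l$ be the indicator vector of group $l$.
The conditional mean of $\bm M$ is
\[
\sum_{l=1}^L\one_l\one_l^\top-\frac1L\one\one^\top-\Bigl(1-\frac1L\Bigr)\bm I\succeq-\bm I,
\]
by the Cauchy--Schwarz inequality.
The centred part has independent entries on and above the diagonal, with sub-Gaussian norms at most $C_L$.
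Its operator norm is at most $C_L\sqrt m$ outside an event of negligible probability \citep[Corollary~4.4.8]{v18}.
This proves (A3) for large $K$.

Multiply the labels of each group by an independent uniform sign.
This preserves the joint law of $\bm\theta$ and the observed matrix, the latter being left as it is.
Averaging over the signs, we find for any estimator $\tilde{\bm\theta}$ that
\[
\E\langle\tilde{\bm\theta},\bm\theta\rangle^2\le\E\sum_l\|\one_l\|_2^4\le m+m^2/L .
\]
The claim follows.

(b) Choose $L$ indices uniformly at random as singleton groups, and let the others form one group.
Then $u\le2L/m\le m^{-1/2}\le\omega$, since $b\le\sqrt{\log m}$.
On the large group, the conditional mean of $\bm M$ has norm at most $mbu/(1-u)\le4Lb$, and the centred part has norm $O(\sqrt m)$ as in (a).
The absolute value of a variable with law $\pi$ is stochastically smaller than that of an $\mathcal N(0,2)$ variable.
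Hence the remaining rows and columns of $\bm M$ have Frobenius norm at most $C\sqrt{Lm}(1+b)$, outside an event of negligible probability.
As $b\sqrt m\le\sqrt{m+n}$, (A3) holds for large $K$.

Given the partition and the labels of the large group, the $2^L$ remaining label vectors are equally likely and give the same law of the observation.
No two of them agree up to a global sign, so the success probability is at most $2^{-L}$.
\end{proof}

For larger $k$, we hide the labels of a few indices and compensate by a small change in the law of all other rows.
This is a moment problem of the kind studied for $k$-wise independent bits by \citet{bgp12}.
We solve it with complex products as in \citet{sz47}.

\begin{lem}\label{lem:kwise}
Let $q\ge1$, $k=2q+2$ and $\varepsilon>0$.
There are $\beta>0$ and an integer $K\ge100$ with the following property.
For $b=\beta m^{1/(2q)-1/2}$ and $N=K(m+n)$, there is a $(k,b,N)$-admissible matrix for which every estimator in the matrix problem achieves exact recovery with probability at most $\varepsilon$.
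\end{lem}

\begin{proof}
We will choose a large integer $L$ and then a small $\beta$. In this proof $C$ depends only on $k$.
Let $m'$ be a prime in $[m,2m]$, and put $p=L/m'$ and $t=b\sqrt m=\beta m^{1/(2q)}$. Note that
\begin{equation}\label{eq:small}
b\le\beta,\qquad pt^{2q}\le L\beta .
\end{equation}

\emph{Three laws for a row.}
Let $\phi$ be the standard normal density and define $\psi$ by
\[
1+\psi(x)=\frac{\min\{1,\phi(x+2b)/\phi(x)\}}{2\Phi(-b)} .
\]
If $\xi$ has Lebesgue density $(1+\psi)\phi$, then $b+\xi$ is symmetric about zero.
From now on, densities, integrals and $L^r$ norms are taken with respect to standard Gaussian measure.
For small $\beta$ we have $|\psi|\le1$, $\int\psi=0$ and $\|\psi\|_{L^2}\le Cb$, the last because $|\psi(x)|\le Cb(1+|x|)$.
On $\mathbb R^{m-1}$, define
\[
f_\pm(\bm x)=\prod_j(1\pm\psi(x_j)),\qquad
F(\bm x)=\sum_{l=0}^qw_l\,\mathrm{Re}\prod_j\Bigl(1+\frac{\ii l}t\psi(x_j)\Bigr),\qquad
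w_l=\prod_{\substack{0\le h\le q\\h\ne l}}\frac{t^2+h^2}{h^2-l^2}.
\]
Then $|w_l|\le Ct^{2q}$, and Lagrange interpolation gives $\sum_lw_l(-l^2/t^2)^d=1$ for $0\le d\le q$.
Consequently, for $|S|\le2q+1$, the functions $F$ and $(f_++f_-)/2$ have the same conditional expectation given $\bm x_S$, namely
\[
\sum_{T\subseteq S,\ |T|\text{ even}}\ \prod_{j\in T}\psi(x_j).
\]
In particular $\int F=1$.

The $l$th complex product has squared modulus $\prod_j(1+l^2\psi(x_j)^2/t^2)$, whose integral is at most $C$.
Thus $\|F\|_{L^2}\le Ct^{2q}$.
By Bernstein's inequality, $\sum_j\psi(x_j)^2\le Ct^2$ outside a set of measure $e^{-t^2}$, which is negligible.
Outside that set, $p|F|\le Cpt^{2q}\le1/8$ if $\beta$ is small.
Let $\bar F$ be $F$ truncated to the interval $[-1/(8p),1/(8p)]$.
By the Cauchy--Schwarz inequality, $\|F-\bar F\|_{L^1}$ is negligible. Put
\[
f_0=\frac{1-2p\bar F}{1-2p\int\bar F}.
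\]
This is a probability density with values in $[1/2,2]$.
On any $2q+1$ coordinates, the mixture
\begin{equation}\label{eq:mix}
(1-2p)f_0+pf_++pf_-
\end{equation}
is within negligible total variation distance of the standard Gaussian law.

Let $\tau_j$ reverse the sign of $x_j$.
It changes only one factor of each complex product, so $\|F-F\circ\tau_j\|_{L^2}\le Ct^{2q}b/t=Ct^{2q}/\sqrt m$.
Truncation is $1$-Lipschitz and $f_0\ge1/2$. By \eqref{eq:small},
\begin{equation}\label{eq:hell}
\int\bigl(\sqrt{f_0}-\sqrt{f_0\circ\tau_j}\bigr)^2\le CL^2\beta^2/m .
\end{equation}

\emph{The matrix.}
Let $g$ be a uniformly random monic polynomial of degree $k$ over the integers modulo $m'$.
As in \citet{j74}, the values $g(1),\dots,g(m)$ are uniform and $k$-wise independent.
Give index $i$ type $+$ if $g(i)\in\{1,\dots,L\}$, type $-$ if $g(i)\in\{L+1,\dots,2L\}$, and type $0$ otherwise.
Since $g$ takes each value at most $k$ times, at most $2kL$ indices have nonzero type.
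Given the types, let $\bm\Xi$ be an $m\times m$ matrix with independent rows.
The off-diagonal part of row $i$ has density $f_+$, $f_-$ or $f_0$ according to the type of $i$, and $\Xi_{ii}$ is an independent standard normal variable. Put
\[
\bm B=b\one\one^\top+\bm\Xi+\bm\Xi^\top .
\]

Unconditionally, any $k$ rows are independent, with off-diagonal density \eqref{eq:mix}.
For $|S|\le k$, each of them contributes at most $k-1=2q+1$ off-diagonal entries to $\bm\Xi_S$. This proves (A1).
For $|S|\le2k$, the conditional density of $\bm\Xi_S$ is at most $2^{4k^2}$, which proves (A2).

A row $\bm\xi$ of type $0$ satisfies $\E\exp(\langle\bm\xi,\bm x\rangle^2/4)\le2\sqrt2$ for every unit vector $\bm x$.
Multiply these bounds and take a union bound over a $1/2$-net of size $5^m$.
This shows that the rows of type $0$ form a matrix of norm at most $C\sqrt m$, outside an event of negligible probability.
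The other rows have independent entries with densities at most $2$, so each has length at most $C\sqrt m$ outside such an event.
Hence (A3) holds for large $K$.

\emph{The hidden labels.}
Condition on the types, and let $I$ be the set of indices of type $+$.
For $i\in I$ and $j\ne i$, write $B_{ij}=(b+\Xi_{ij})+\Xi_{ji}$.
Reversing the signs of all the $b+\Xi_{ij}$ preserves the law of row $i$.
Now reverse the signs of all the $\Xi_{ji}$.
By \eqref{eq:hell} and subadditivity of the squared Hellinger distance, the joint law of the rows of type $0$ changes by at most $CL\beta$ in total variation.
The law of each other row changes by at most $2\|\psi\|_{L^1}\le C\beta$.
Thus reversing $\theta_i$ changes the conditional law of $\bm B^{\bm\theta}$ by at most $CL\beta$.

Given also the labels outside $I$, the $2^{|I|}$ possible label vectors are equally likely and are distinct up to a global sign.
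Since $|I|\le kL$, the corresponding laws are within $CL^2\beta$ of each other.
The conditional success probability is therefore at most $2^{-|I|}+CL^2\beta$.
Finally, $|I|$ has mean at least $L/2$ and variance at most $L$.
By Chebyshev's inequality, the success probability is at most
\[
16/L+2^{-L/4}+CL^2\beta,
\]
which is at most $\varepsilon$ for suitable $L$ and $\beta$.
\end{proof}

\subsection{From the matrix problem to the mixture model}

The next lemma transfers lower bounds for the matrix problem to the mixture model.

\begin{lem}\label{lem:reduction}
For each $k\ge2$ there is $\sigma>0$ with the following property.
Let $\bm B$ be $(k,b,N)$-admissible with $N\ge100(m+n)$, and let $s=\sigma bn/(3\sqrt N)$.
For large $m$ and every estimator $\hat{\bm\theta}$, there is an estimator $\tilde{\bm\theta}$ in the matrix problem such that, for every loss $w$ with values in $[0,1]$,
\[
\sup_{\Pp\in\mathcal P_k(s)}\E\,w(\hat{\bm\theta},\bm\theta)\ge\E\,w(\tilde{\bm\theta},\bm\theta)-\frac1m-\frac8n .
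\]
\end{lem}

\begin{proof}
Let $a$ be the constant of Lemma~\ref{lem:repair} below.
Lemmas~\ref{lem:component} and~\ref{lem:corner} give $\sigma\in(0,1/4]$, depending only on $k$, and an orthogonally invariant random matrix $\bm A_0\succeq(N/4)\bm I$ such that
\begin{equation}\label{eq:close}
\bigl\|\law\bigl((\bm A_0+\sigma\sqrt N\bm H)_S\bigr)-\law(\bm A_S)\bigr\|_\TV\le\delta:=m^{-a-2k-5}\qquad(|S|\le2k).
\end{equation}
We take $\bm A_0$ independent of everything else and put $\bm A'=\bm A_0+\sigma\sqrt N\bm M$.

\emph{Construction of the noise.}
On the event in (A3), $\bm A'$ is positive semidefinite.
Let $\bm U$ be an independent, uniformly distributed $m\times N$ matrix with orthonormal rows.
Let $P^0$ be the law of $(\bm A')^{1/2}\bm U$ restricted to that event, a sub-probability measure on $(\mathbb R^N)^m$.
Given $\bm A'$, the rows indexed by $S$ have the unique rotation invariant law with Gram matrix $\bm A'_S$.
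The same Markov kernel maps $\law(\bm A_S)$ to $\nu^S$, where $\nu=\mathcal N_N(\bm0,\bm I)$.
By (A1)--(A3) and \eqref{eq:close},
\[
\|P^0_S-\nu^S\|_\TV\le2\delta\quad(|S|\le k),\qquad P^0_S\le m^3(\nu^S+r_S)\quad(|S|\le2k),
\]
where $r_S$ is a nonnegative measure of mass at most $\delta$.

Let $E_S$ be the positive set in a Hahn decomposition of $P_S^0-2m^3\nu^S$.
Then $P^0_S(E_S)\le P^0_S(E_S)/2+m^3\delta$, so $P^0_S(E_S)\le2m^3\delta$.
Remove from $P^0$ all points $x$ with $x_S\in E_S$ for some $|S|\le2k$.
This removes mass at most $2m^{-a-2}$, and the remaining measure satisfies the assumptions of Lemma~\ref{lem:repair}.
We obtain a random matrix $\bm G$ whose rows $\bm G_1,\dots,\bm G_m$ are exactly $k$-wise independent with law $\nu$, and
\begin{equation}\label{eq:gram}
\|\law(\bm G\bm G^\top)-\law(\bm A')\|_\TV\le1/m .
\end{equation}

\emph{Construction of the observations.}
Let $\bm R$ consist of the first $n$ rows of a Haar orthogonal matrix of order $N+1$.
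Let $\bm\theta$ be uniform on $\{-1,1\}^m$, with $\bm\theta,\bm G,\bm R$ independent. Put $\tau=\sigma b\sqrt N$ and
\[
\bm X_i=\theta_i\bm R\begin{pmatrix}\sqrt\tau\\ \bm G_i\end{pmatrix}.
\]
Let $\bm v$ be the first column of $\bm R$.
Given $\bm R$, the pairs $(\theta_i,\bm X_i)$ are $k$-wise independent and follow the mixture model with $\bm\mu=\sqrt\tau\bm v$ and $\bm\Sigma_{\pm1}=\bm I_n-\bm v\bm v^\top$.
The variable $\|\bm v\|_2^2$ has a beta distribution with mean $n/(N+1)$ and variance at most $2n/(N+1)^2$.
With probability at least $1-8/n$, it lies between $1/2$ and $3/2$ times its mean.
In that case $\|\bm v\|_2^2\le0.015$ and $\eta\ge\tau\|\bm v\|_2^2\ge s$, so the conditional law belongs to $\mathcal P_k(s)$.
The supremum in the lemma is thus at least the unconditional risk of $\hat{\bm\theta}$ minus $8/n$.

By the invariance of $\bm R$, the law of $(\bm X_i)_i$ given $(\bm\theta,\bm G)$ depends only on the Gram matrix $(\tau\one\one^\top+\bm G\bm G^\top)^{\bm\theta}$.
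Extend this Markov kernel arbitrarily to all symmetric matrices.
By \eqref{eq:gram}, the risk changes by at most $1/m$ if we apply the kernel instead to
\[
(\tau\one\one^\top+\bm A')^{\bm\theta}=\bm A_0^{\bm\theta}+\sigma\sqrt N\bm B^{\bm\theta}.
\]
By orthogonal invariance, $\bm A_0^{\bm\theta}$ has the law of $\bm A_0$ and is independent of $(\bm\theta,\bm B)$.
The last matrix can therefore be simulated from $\bm B^{\bm\theta}$ alone.
Applying the kernel and then $\hat{\bm\theta}$ to it defines $\tilde{\bm\theta}$.
\end{proof}

It remains to prove the three lemmas just used.
For $N\ge m$ and $z\in\mathbb C$, put
\[
\bm\Lambda(z)=\frac{\bm A-N\bm I}{\sqrt{mN}}+\frac{z\bm H}{\sqrt m},\qquad
a_j(z)=\E\tr\bm\Lambda(z)^j,\qquad \zeta_j(z)=\tr\bm\Lambda(z)^j-a_j(z).
\]
Direct calculation gives $a_1(0)=0$ and $a_2(0)=m+1$. For real $z\in[-1,1]$,
\begin{equation}\label{eq:conc}
\E\|\bm\Lambda(z)\|_\op^r\le C_r,\qquad \E|\zeta_j(z)|^r\le C_{j,r}.
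\end{equation}
The first bound follows from \eqref{eq:wishart}, applied to $\bm Z$ and to $\bm\Gamma$.
The second follows from the inequality $\E|f-\E f|^r\le C_r\E\|\nabla f\|_2^r$ for smooth functions of a standard Gaussian vector \citep[Theorem~2.2]{p86}.
Indeed, the gradient of $\tr\bm\Lambda(z)^j$ in $(\bm Z,\bm\Gamma)$ has norm at most $2j\|\bm\Lambda(z)\|_\op^{j-1}(1+\|\bm Z\|_F/\sqrt{mN})$.

The first lemma extracts a Gaussian component from $\bm A$ at the level of moments.
The idea of running the heat flow backwards approximately was used for Wigner matrices by \citet{eprsy10}.

\begin{lem}\label{lem:component}
For each integer $D\ge1$ there is $\sigma\in(0,1/4]$ such that the following holds for large $m$ and all $N\ge100m$.
There is an orthogonally invariant random matrix $\bm A_0\succeq(N/4)\bm I$, independent of $\bm H$, such that the entries of $\bm A_0+\sigma\sqrt N\bm H$ and of $\bm A$ have the same joint moments up to degree $D$.
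\end{lem}

\begin{proof}
We first treat $N=100m$, for every sufficiently small $\sigma$.
The spectral distribution of $\bm\Lambda(0)$ converges, together with its expected moments, to an affine image $\varrho$ of the Marchenko--Pastur law. This law has a density on $[-1.9,2.1]$.
For each nonconstant polynomial $f$, the centred statistic $\tr f(\bm\Lambda(0))-\E\tr f(\bm\Lambda(0))$ converges in law to a centred normal variable with positive variance; see \citet{j82} and, for the variance, \citet[Theorem~4.2]{lp09}.
Hence $\bm\zeta(0)=(\zeta_j(0))_{j\le D}$ converges to a nondegenerate Gaussian vector.
By \eqref{eq:conc}, its moments converge as well.

Consider $a_j(z)/m$ for $j\le D$, and the mixed moments of $\bm\zeta(z)$ of order at most $D$.
These are even polynomials in $z$ with real coefficients and degree at most $D^2$.
By \eqref{eq:conc} they are bounded on $[-1,1]$ uniformly in $m$, so their coefficients are bounded.
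Their values at $z=\ii\sigma$ are therefore real and within $O(\sigma^2)$ of their values at $0$.

Map $\bm x\in\mathbb R^D$ to the vector of its monomials of degrees $1,\dots,D$.
The mean of this vector under a nondegenerate Gaussian law is interior to the convex hull of the range of the map.
Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with mean zero.
It is then also interior to the convex hull of the image of some finite set $\Omega\subset\mathbb R^D$, which depends only on $D$.
So, for small $\sigma$ and large $m$, there is an $\Omega$-valued random vector $\bm\xi$ whose mixed moments up to order $D$ equal those of $\bm\zeta(\ii\sigma)$.

Next we find, for each $\bm\xi\in\Omega$, numbers $y_1,\dots,y_m\in[-3,3]$ with
\begin{equation}\label{eq:power}
\sum_{l=1}^my_l^j=a_j(\ii\sigma)+\xi_j\qquad(1\le j\le D).
\end{equation}
Let $x_l$ be the $l/m$ quantile of $\varrho$, and take $y_l=x_l+\sum_{d=0}^{D-1}u_dx_l^d$.
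The polynomial maps $\bm u\mapsto(m^{-1}\sum_ly_l^j)_{j\le D}$ converge coefficientwise as $m\to\infty$.
The Jacobian of the limit at $\bm0$ is $(j\int x^{j-1+d}\,d\varrho)_{j,d}$, which is invertible because $\varrho$ has a density.
By the inverse function theorem, for all large $m$ the image of a fixed small ball contains a fixed neighbourhood of $(\int x^j\,d\varrho)_{j\le D}$.
The right-hand side of \eqref{eq:power}, divided by $m$, is within $O(\sigma^2)+o(1)$ of that point.
Thus \eqref{eq:power} can be solved.

Let $\bm\Lambda_0$ be the conjugate of $\diag(y_1,\dots,y_m)$ by an independent Haar orthogonal matrix.
Every polynomial $f$ of degree at most $D$ in the matrix entries satisfies
\[
\E f(\bm\Lambda_0)=\E f(\bm\Lambda(\ii\sigma)).
\]
Indeed, both laws are orthogonally invariant, so we may average $f$ over conjugations.
It then becomes a polynomial of degree at most $D$ in the traces of the first $D$ powers, and \eqref{eq:power} applies.
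Let $\bm H'$ be an independent copy of $\bm H$.
All joint moments of positive degree of the entries of $\ii\bm H+\bm H'$ vanish. Therefore
\[
\E f\bigl(\bm\Lambda_0+\sigma\bm H'/\sqrt m\bigr)=\E f\bigl(\bm\Lambda(0)+\sigma(\ii\bm H+\bm H')/\sqrt m\bigr)=\E f(\bm\Lambda(0)).
\]
The matrix $\bm A_0=N\bm I+\sqrt{mN}\bm\Lambda_0\succeq70m\bm I$ has the required properties.

For general $N$, let $h=\lfloor N/(100m)\rfloor$, so that $100mh\ge N/2$.
Write $\bm A$ as a sum of $h$ independent Wishart matrices with $100m$ degrees of freedom and an independent Wishart remainder, possibly zero.
Apply the first case independently to the $h$ summands, with $\sigma\sqrt{N/(100mh)}\le\sqrt2\sigma$ in place of $\sigma$.
The Gaussian parts add up to a copy of $\sigma\sqrt N\bm H$.
The other parts and the remainder add up to an invariant matrix $\bm A_0\succeq70mh\bm I\succeq(N/4)\bm I$.
\end{proof}

The second lemma converts equality of moments into closeness of small submatrices.

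\begin{lem}\label{lem:corner}
For all integers $\ell,a\ge1$ there is $D$ such that the following holds for large $m$ and all $N\ge m$.
Let $\bm A^*$ be an orthogonally invariant symmetric random matrix whose entries have the same joint moments as those of $\bm A$ up to degree $D$.
Then $\|\law(\bm A^*_S)-\law(\bm A_S)\|_\TV\le m^{-a}$ for $|S|\le\ell$.
\end{lem}

\begin{proof}
Fix a large integer $J$ and let $D=20J(J+1)$.
Let $\bm y$ be the vector of eigenvalues of either $(\bm A-N\bm I)/\sqrt{mN}$ or $(\bm A^*-N\bm I)/\sqrt{mN}$, and put $\zeta_j=\sum_ly_l^j-a_j(0)$. Define
\[
\mathcal G=\Bigl\{\max_l|y_l|\le m^{1/20},\ \max_{j\le J}|\zeta_j|\le m^{1/20}\Bigr\}.
\]
The means of $\sum_ly_l^{20(J+1)}$ and of $\zeta_j^{20(J+1)}$ are the same in both cases.
By \eqref{eq:conc} and Markov's inequality, $\Pp(\mathcal G^c)=O(m^{-J})$ in both cases.

Let $\bm w_1,\dots,\bm w_m$ be independent $\mathcal N_\ell(\bm0,\bm I)$ vectors, independent of $\bm y$, and put $\bm W=\sum_l\bm w_l\bm w_l^\top$.
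By orthogonal invariance, an $\ell\times\ell$ principal submatrix of the normalized matrix has the law of $\bm W^{-1/2}(\sum_ly_l\bm w_l\bm w_l^\top)\bm W^{-1/2}$.
This is a function of
\[
\bm V=m^{-1/2}\Bigl(\bm W-m\bm I,\ \sum_ly_l\bm w_l\bm w_l^\top\Bigr),
\]
which lies in a space of dimension $d_0=\ell(\ell+1)$.
It suffices to compare the two laws of $\bm V$ restricted to $\mathcal G$.
Given $\bm y$, the characteristic function of $\bm V$ at a pair of symmetric matrices is
\[
\varphi_{\bm y}(\bm\alpha,\bm\beta)=e^{-\ii\sqrt m\tr\bm\alpha}\prod_{l=1}^m\det\Bigl(\bm I-\frac{2\ii(\bm\alpha+y_l\bm\beta)}{\sqrt m}\Bigr)^{-1/2}.
\]
Write $r^2=\|\bm\alpha\|_F^2+\|\bm\beta\|_F^2$.

First let $r\le m^{1/10}$.
On $\mathcal G$, the matrices $(\bm\alpha+y_l\bm\beta)/\sqrt m$ have norm $O(m^{-7/20})$.
Expanding the logarithms of the determinants to order $J$ gives
\[
\varphi_{\bm y}=\exp\Bigl(c_0+\sum_{j=1}^Jc_j\zeta_j+O(m^{1-J/3})\Bigr).
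\]
The coefficients are nonrandom and common to both cases, and $c_j=O(m^{-2/5})$ for $j\ge1$.
On $\mathcal G$ the sum is $O(m^{-7/20})$. Since $|\varphi_{\bm y}|\le1$, it follows that $|e^{c_0}|\le2$. Hence, on $\mathcal G$,
\[
\varphi_{\bm y}=e^{c_0}\sum_{d=0}^J\frac1{d!}\Bigl(\sum_{j=1}^Jc_j\zeta_j\Bigr)^d+O(m^{1-J/3}).
\]
The polynomial on the right has degree at most $J^2$ in the matrix entries.
It has the same mean in both cases, and a bounded second moment.
Its integral over $\mathcal G^c$ is therefore $O(m^{-J/2})$.
Thus the Fourier transforms of the two restricted laws differ by $O(m^{1-J/3})$ for $r\le m^{1/10}$.

Now let $r>m^{1/10}$, and put $x_l=\|\bm\alpha+y_l\bm\beta\|_F^2$.
On $\mathcal G$ we have $x_l\le2m^{1/10}r^2$.
We also have $\sum_lx_l\ge mr^2/2$, because $\sum_ly_l=o(m)$ and $\sum_ly_l^2=m+o(m)$.
By concavity of $\log(1+x)$,
\[
|\varphi_{\bm y}|\le\prod_l(1+4x_l/m)^{-1/4}\le\bigl(1+8r^2m^{-9/10}\bigr)^{-m^{9/10}/16}.
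\]
The integral of this bound over $\{r>m^{1/10}\}$ is negligible.

By Fourier inversion, the two restricted laws have densities that differ uniformly by $O(m^{1-J/3+d_0/10})$.
Both give negligible mass to the complement of the ball of radius $m$, by the tail bound for $\sum_l\|\bm w_l\|_2^2$.
Their total variation distance is thus $O(m^{1-J/3+2d_0})$. Taking $J$ large completes the proof.
\end{proof}

The last lemma turns approximate $k$-wise independence into exact $k$-wise independence.
For bits, such results are due to \citet{agm03} and \citet{oz18}, and for finite alphabets to \citet{rx13}.
The final mixing step below follows that line of work.
On a continuous space we need an extra domination assumption and a preliminary step that gives uniform bounds on the marginal densities.

\begin{lem}\label{lem:repair}
For each $k\ge2$ there is an integer $a$ such that the following holds for all $m$ larger than a constant depending on $k$.
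Let $\nu$ be a probability measure on $\mathbb R^N$, and let $P$ be a measure on $(\mathbb R^N)^m$ with
\[
P_S\le m^4\nu^S\quad(|S|\le2k),\qquad\|P_S-\nu^S\|_\TV\le m^{-a}\quad(|S|\le k).
\]
Then there is a probability measure $Q$ with $\|P-Q\|_\TV\le m^{-2}$ and $Q_S=\nu^S$ for all $|S|\le k$.
\end{lem}

\begin{proof}
Below, $S$ and $T$ range over the subsets of $[m]$ of size at most $k$, including the empty set. There are at most $m^k$ of them.
Put $R=m^{2k+7}$, $a=k(2k+7)+2k+3$ and $\delta=m^{k-a}$, so that $\delta R^k=m^{-k-3}$.
Let $p_S=dP_S/d\nu^S$, and define
\[
u_T(x_T)=\int\sum_S|p_S(x_S)-1|\;\nu^{[m]\setminus T}(dx_{[m]\setminus T}).
\]
Call $x_T$ \emph{bad} if $u_T(x_T)>\delta R^{|T|}$. The empty tuple is not bad.
Let $\mathcal B$ be the set of points $x$ that have a bad subtuple, and put
\[
P'=P|_{\mathcal B^c}+\nu^{[m]}|_{\mathcal B},\qquad p'_S=dP'_S/d\nu^S .
\]

If $x_S$ has a bad subtuple, then $p'_S(x_S)=1$.
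Suppose it has none. Then $|p_S(x_S)-1|\le u_S(x_S)\le m^{-k-3}$.
For $T\not\subseteq S$, Markov's inequality gives
\[
\nu^{[m]}(x_T\text{ is bad}\mid x_S)\le\frac{u_{T\cap S}(x_{T\cap S})}{\delta R^{|T|}}\le\frac1R .
\]
Sum over $T$ and use $P_{S\cup T}\le m^4\nu^{S\cup T}$.
The $S$-marginal densities of $\nu^{[m]}|_{\mathcal B}$ and $P|_{\mathcal B}$ at $x_S$ are then at most $m^k/R$ and $m^{k+4}/R$, respectively.
Therefore $|p'_S-1|\le3m^{-k-3}$ almost everywhere, for every $S$.
The case $S=\emptyset$ of the same estimates gives $\|P'-P\|_\TV\le2m^{-k-3}$.

Define
\[
h=\sum_S\sum_{T\subseteq S}(-1)^{|S\setminus T|}(p'_T-1),\qquad \epsilon=3\cdot2^km^{-3}.
\]
Then $|h|\le\epsilon$.
The $p'_T$ are marginal densities of one measure, so the inner sum integrates to zero in each variable indexed by $S$.
By inclusion--exclusion, the conditional expectation of $h$ given $x_S$ under $\nu^{[m]}$ is $p'_S-1$. Hence
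\[
Q=\frac{P'+(\epsilon-h)\nu^{[m]}}{1+\epsilon}
\]
is a nonnegative measure with $Q_S=\nu^S$ for all $S$.
Finally, $\|Q-P\|_\TV\le3\epsilon+2m^{-k-3}\le m^{-2}$.
\end{proof}

\end{document}
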